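# How Many Biclusters Can Be Learned from High-dimensional Mixed Data? The Exact Exponent under a Known Finite Base Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Nested nonparametric Bayesian models such as *Gen-VariScan* group $p$ mixed covariates into Poisson Dirichlet clusters. Each cluster has a latent vector that partitions the $n$ subjects. Existing theory asks whether the covariates are allocated correctly, but noise caps the number of clusters for which this is possible, however large $p$ is. We ask how many of the latent vectors themselves can be learned.

**Results:** Suppose that the data come from the model, with $p=e^{bn+o(n)}$. Suppose also that the hyperparameters, including the discount $d\in(0,1)$, the kernels and a finitely supported distribution for the latent elements, are known. We find the exact exponent $E(b)$ of the number of latent vectors that can be discovered. One posterior draw attains it, and no procedure exceeds it. For large $b$ it is strictly above the limit for allocating covariates. The result covers binary, ordinal, count, proportion and continuous columns, and for mixed data the exponent is that of the best single type. The same exponent gives the exact posterior contraction rate for one data type before saturation. It also gives a doubly exponential lower bound on the Bayes factor against the Dirichlet process.

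## 1 Introduction

Guha and Baladandayuthapani (2016) cluster the columns of a data matrix with a Poisson Dirichlet process (PDP). Each column cluster carries a latent vector whose entries come from a discrete distribution. Ties among these entries are the local clusters of subjects, so recovering a latent vector recovers the subject grouping of a bicluster. Jha (2018) extended this model to five data types under the name *Gen-VariScan*.

Both papers state consistency theorems for the allocation of a fixed set of covariates, on the intuition that columns become well separated as $n$ grows. Their applications, however, have $n\ll p$ and many small clusters, and their purpose is to find the latent structure. This raises a different question. How many latent vectors can be learned when the columns are not well separated?

### 1.1 Challenges when $n$ is much smaller than $p$

A column is a latent vector sent through a noisy channel, entry by entry. Let $C$ be the Shannon capacity of that channel. By the strong converse (Wolfowitz, 1978), no rule allocates columns correctly with probability $1/2$ for more than $e^{nC+o(n)}$ latent vectors, even if all of them are known. Beyond that point, one cannot first allocate a cluster's columns and then average them.

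Three difficulties then arise. Large clusters hide small ones. The smallest clusters form a random background. Finally, the component densities are nearly linearly dependent, so a cluster may be identifiable when all others are known and unidentifiable otherwise.

### 1.2 Current approaches and their limitations

*Allocation.* Johndrow, Lum and Dunson (2017) show that allocation into many small clusters is often impossible, and ask what remains estimable. Chachamovitz and Weinberger (2026) bound error exponents for clustering noisy short sequences. These results concern the labels.

*Learning the components.* Romanov, Bendory and Ordentlich (2022) study equally weighted Gaussian mixtures with random centres. They show that learning is as easy as with labels below capacity and harder above it, but do not determine the sample size needed above it. Population recovery gives worst-case polynomial bounds for binary noise (De, Saks and Tang, 2016). Ascolani (2026) treats the mixing measure of a Dirichlet process mixture when the truth has finitely many components. We know of no exact sample-size exponent above capacity for a mixture of this kind.

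### 1.3 Nested partition models beyond the allocation limit

We take known hyperparameters and a known finite base distribution, and we draw the data from the model. Our contributions are as follows.

1. We find the exact exponent of the number of discoverable latent vectors, for every limiting value $b>0$ of $(\log p)/n$ (Theorem 5.1).
2. We prove that two typical mixtures which are close in Hellinger distance share exponentially many latent vectors exactly (Theorem 4.2).
3. We deduce the contraction exponent for one data type before saturation, and a lower bound on the Bayes factor that Jha (2018) examines by simulation (Theorem 5.2).

Several tools are borrowed. The function $Q$ below appears in Gallager (1965). The first part of our formula parallels the boundary for sparse mixture detection (Ingster, 1997). The second uses a change of density in the manner of Lewis (1978) and the typical subspaces of Schumacher (1995). The passage from covering to estimation follows Yang and Barron (1999).

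Section 2 defines the exponent and Section 3 gives the model. Section 4 states two results on the mixture density, and Section 5 the main theorems. Section 6 works out an example and Section 7 concludes. All proofs are in the Appendix.

## 2 Discovery Exponent

### 2.1 Definition

Fix $d\in(0,1)$ and put $\gamma=2/d-1$. Let $\Theta$ be a finite set with at least two points, and $G$ a strictly positive probability vector on it. Let $W_a$, $a\in\Theta$, be strictly positive and pairwise distinct probability densities. Define

$$Q(x)=\Big(\sum_a G_aW_a(x)^d\Big)^{1/d},\qquad \Gamma_{aa'}=\int \frac{W_aW_{a'}}{Q},\qquad r=\operatorname{rank}\Gamma\ge2 .$$

We also regard $Q$ as a measure, of mass at most one. Note that $W_a/Q\le G_a^{-1/d}$. For $1\le s\le2$ and $0<\rho\le1$, put

$$\zeta(s)=\Big(\sum_aG_a\|W_a/Q\|_{L^s(Q)}^d\Big)^{s/d},\qquad Z(\rho)=\min_U\operatorname{tr}\big[(\Lambda_U\Gamma\Lambda_U)^\rho\big].$$

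Here $U$ ranges over strictly positive probability vectors, and $\Lambda_U=\operatorname{diag}(G_a^{1/d}U_a^{-\gamma/2})$.

**Definition 2.1.** For $b>0$, the *discovery exponent* is

$$E(b)=\min\left\{\min_{1\le s\le2}\frac ds\big(b+\log\zeta(s)\big),\ \inf_{0<\rho\le1}\frac{\rho b+\log Z(\rho)}{1+\gamma\rho}\right\}.\tag{1}$$

The choice $s=1$ gives $db$, the exponent of the number of PDP clusters present in the sample. Larger $s$ accounts for the background. The choices $\rho<1$ account for near linear dependence.

### 2.2 Reweighting

Call a choice of $s$ or of $\rho$ a *branch*. Each branch has a vector $U$ and a distortion function $\Delta$:

- For $s$, take $U_a\propto G_a\|W_a/Q\|_{L^s(Q)}^d$ and $\Delta(K)=K^{1-s/d}\zeta^n$.
- For $\rho$, take the minimizing $U$ and $\Delta(K)=K^{1-\gamma-1/\rho}Z^{n/\rho}$.

The value of a branch in (1) is the solution $R$ of $\Delta(e^{nR})=e^{n(R-b)}$. Put $\tau_a=(G_a/U_a)^{1/d}$ and $L_a=\tau_aW_a/Q$, so that

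$$\sum_aU_aL_a(x)^d=1\quad\text{for every }x.\tag{2}$$

On an $s$-branch, $V_a=L_a^sQ/\zeta$ is a probability density. We set $I(s)=d\sum_aU_a\int V_a\log L_a$.

On a $\rho$-branch, let $\Sigma=\sum_aU_aL_a\otimes L_a$ act on the span of the $L_a$ in $L^2(Q)$. Its eigenvalues are the nonzero eigenvalues of $\Lambda_U\Gamma\Lambda_U$. Set

$$\phi_a=Z^{-1/2}\Sigma^{(\rho-1)/2}L_a,\qquad N=\sum_aU_a\phi_a\otimes\phi_a=\Sigma^\rho/Z,\qquad H(\rho)=-\operatorname{tr}(N\log N).$$

**Fact 2.2.**

1. The minimizing $U$ is unique and continuous in $\rho$. The $\phi_a$ are unit vectors, and no two are parallel. The branches $\rho=1$ and $s=2$ have the same $U$ and $\Delta$.
2. Both $I(s)$ and $H(\rho)$ are at most the entropy of the corresponding $U$. Also $H(\rho)\to\log r$ as $\rho\to0$.
3. $E$ is positive, concave and nondecreasing, and $E(b)=\log r$ for large $b$.
4. The Shannon capacity of $a\mapsto W_a$ satisfies $C<\log r$.

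**Proof.** In Appendix A.1.

## 3 Model

### 3.1 Allocation variables and latent vectors

Let $(\pi_k)$ be PDP weights with discount $d\in(0,1)$ and mass $M>-d$. The latent vectors $\theta_k\in\Theta^n$ are drawn independently from $G^n$. Each column joins cluster $k$ with probability $\pi_k$. Write $P=\sum_k\pi_k\delta_{\theta_k}$, and call the elements of $\Theta^n$ *patterns*.

### 3.2 Data types

There are finitely many types $t$, with $p_t=e^{nb_t+o(n)}$ columns of type $t$ and $b_t>0$. Each type has a kernel $W^{(t)}$ as in Section 2, and hence an exponent $E_t$. Given $P$, the columns are independent, and those of a given type have density

$$f_P(x)=\sum_\theta P(\theta)\prod_{i=1}^nW_{\theta_i}(x_i).$$

The types, kernels, $G$, $d$ and $M$ are known. The probit, ordinal probit, Poisson, beta and normal kernels of *Gen-VariScan* all qualify, with intercepts, cutoffs and dispersions fixed within each type. The $W_a$ need not be linearly independent.

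### 3.3 Poisson representation

Let $\Xi=\{(J_l,\theta_l)\}$ be a Poisson process in which the expected number of points with $J>j$ at the pattern $\theta$ is $j^{-d}G^n(\theta)$. Put $T=\sum_lJ_l$. Then $P=T^{-1}\sum_lJ_l\delta_{\theta_l}$ gives the model with $M=0$. General $M$ is obtained by reweighting the law of $\Xi$ by $T^{-M}/\mathbb ET^{-M}$ (Pitman and Yor, 1997).

For $M=0$, scaling gives

$$T\,P(\theta)=G^n(\theta)^{1/d}\,T_\theta,\tag{3}$$

where the $T_\theta$ are independent of each other and have the law of $T$. So every pattern has a baseline weight of order $G^n(\theta)^{1/d}$, which is known without any data. A discovery must stand above it.

**Definition 3.1.** A pattern is *prominent* if $P(\theta)\ge n\,G^n(\theta)^{1/d}$.

## 4 Posterior Inference

Fix one data type and $b>0$. Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The abbreviation "whp" means with probability tending to one.

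**Theorem 4.1 (Approximation).** For $R>E(b)$ there are finite sets $\mathcal F_n$ of densities, with $\log|\mathcal F_n|\le e^{nR}$ for large $n$, such that whp

$$\min_{g\in\mathcal F_n}\mathrm{KL}(f_P\|g)\le e^{n(R-b)}.$$

**Proof.** In Appendix A.2.

**Theorem 4.2 (Stability).** For $0<R<E(b)$ there are $\varepsilon>0$, events $\mathcal G_n$ with $\Pr(\Xi\in\mathcal G_n)\to1$, and sets $\mathcal T(\Xi)\subset\Theta^n$, such that the following hold uniformly over $\Xi,\Xi'\in\mathcal G_n$.

1. $|\mathcal T(\Xi)|=e^{nR+o(n)}$, $T\ge n^{-1/2}$, and $P(\theta)\ge2nG^n(\theta)^{1/d}$ on $\mathcal T(\Xi)$.
2. If $h^2(f_P,f_{P'})\le e^{n(E(b)-b+\varepsilon)}$, then $P'(\theta)=(1+o(1))P(\theta)$ for all but a fraction $o(1)$ of the $\theta\in\mathcal T(\Xi)$.

**Proof.** In Appendix A.3.

The second statement is deterministic. It therefore applies to the truth and a posterior draw, whatever their dependence.

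## 5 Consistency for Latent Vectors

Assume the model of Section 3, and put $E^*=\max_tE_t(b_t)$.

**Theorem 5.1.**

(a) Let $0<R<E^*$. From one posterior draw of $\Xi$ one obtains a list of patterns with estimated weights, with the following property. Whp the list has at least $e^{nR}$ distinct entries, and all but a fraction $o(1)$ of them are prominent and have their weight correct to a factor $1+o(1)$.

(b) Let $R>E^*$ and $\delta>0$. For every procedure, possibly randomized, the probability that it lists at least $e^{nR}$ distinct patterns, of which a fraction at least $\delta$ are prominent, tends to zero.

**Proof.** In Appendix A.4.

In (a), latent vectors are recovered in all $n$ coordinates, and so are their local clusters of subjects. By Fact 2.2, for large $b_t$ they are exponentially more numerous than the clusters whose columns can be allocated.

**Theorem 5.2.**

(a) Suppose there is one data type and $E(b)<\log r$. A posterior draw $P'$ satisfies

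$$n^{-1}\log h^2(f_P,f_{P'})\to E(b)-b\quad\text{in probability}.$$

For every estimator $\hat f$ and every $\eta>0$, $\Pr\{h^2(f_P,\hat f)\le e^{n(E(b)-b-\eta)}\}\to0$.

(b) For mixed data, let $\mathrm{BF}$ be the Bayes factor of the model against a Dirichlet process with base $G^n$ and any fixed mass. For every $R<E^*$, whp $\log \mathrm{BF}\ge e^{nR}$.

**Proof.** In Appendix A.5.

## 6 A Worked Example

Take binary columns, $d=1/2$, and $G$ uniform on $\{-a,a\}$ with $\Phi(-a)=0.1$. Then $Q\equiv0.4$, and $U$ is uniform by symmetry. Hence

$$\zeta(s)=0.4^{1-s}(0.1^s+0.9^s),\qquad Z(\rho)=0.8^{-\rho}+0.8^{\rho}.$$

Evaluating (1) gives five phases, with endpoints rounded.

| Range of $b$ | Optimal branch | $E(b)$ |
|---|---|---|
| $0$ to $0.591$ | $s=1$ | $b/2$ |
| $0.591$ to $0.850$ | $1<s<2$ | $0.296$ to $0.392$ |
| $0.850$ to $1.958$ | $s=2$, $\rho=1$ | $(b+\log2.05)/4$ |
| $1.958$ to $\log 8$ | $0<\rho<1$ | $0.669$ to $\log2$ |
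| above $\log8$ | $\rho\to0$ | $\log2$ |

Here $C\approx0.368$, so columns can be allocated for at most about $1.45^n$ clusters. With $p=8^n$ columns, $2^{n-o(n)}$ latent vectors can be discovered.

## 7 Conclusion/Discussion

Correct allocation is not needed for learning biclusters. Additional covariates keep revealing latent vectors after allocation has reached its limit, at the rate given by (1). Combining data types does not raise the exponent above that of the best type.

The results have limits. We assume known hyperparameters and a finite $G$, whereas *Gen-VariScan* puts priors on $d$ and $G$ and has column-specific intercepts. The listed clusters need not be the heaviest, since some patterns are easier to see than others. The positive result concerns an exact posterior draw, and we make no claim about the cost of computing it.

## Appendix

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$.

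### A.1 Proof of Fact 2.2

(1) The trace diverges at the boundary of the simplex, so a minimizer exists. Suppose $U_0\ne U_1$ are minimizers, and put $U=\sqrt{U_0U_1}$. Then $\Lambda_U^2=\Lambda_{U_0}\Lambda_{U_1}$, and Hölder's inequality for Schatten quasi-norms gives

$$\operatorname{tr}\big[(\Gamma^{1/2}\Lambda_U^2\Gamma^{1/2})^\rho\big]\le\|\Lambda_{U_0}\Gamma^{1/2}\|_{2\rho}^\rho\,\|\Lambda_{U_1}\Gamma^{1/2}\|_{2\rho}^\rho=Z.$$

Since $U$ has mass below one, normalizing it strictly lowers the trace, a contradiction. Continuity follows from uniqueness and compactness.

The derivative of the trace in $U_a$ is $-\gamma\rho\langle L_a,\Sigma^{\rho-1}L_a\rangle$. At the minimum it does not depend on $a$, and its $U$-average is $-\gamma\rho Z$. Hence $\|\phi_a\|=1$. Distinct densities are not proportional, so no two $\phi_a$ are parallel. For $\rho=1$ the condition says that $\|L_a\|_2$ is constant, which gives the branch $s=2$.

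(2) By (2), $d\log L_a\le-\log U_a$, which bounds $I(s)$. The eigenvalues of $N$ are the nonzero eigenvalues of a Gram matrix with diagonal $U$. They majorize $U$, which bounds $H(\rho)$.

Since $\Lambda_U\succeq\operatorname{diag}(G_a^{1/d})$, all $r$ eigenvalues of $\Sigma$ exceed a constant $c$, whatever $U$ is. Thus $Z(\rho)\ge rc^\rho$. The choice $U=G$ gives $\limsup_{\rho\to0}Z(\rho)\le r$. So every eigenvalue of $\Sigma^\rho$ tends to one, and $H(\rho)\to\log r$.

(3) $E$ is an infimum of increasing affine functions, and letting $\rho\to0$ gives $E\le\log r$. Hölder's inequality gives $\zeta\ge1$. Together with $Z\ge rc^\rho$, this shows that $E(b)=\log r$ for large $b$.

Testing on the constant function shows that the top eigenvalue of $\Sigma$ is at least $\sum U_a\tau_a^2\ge(\sum U_a\tau_a^d)^{2/d}=1$. Hence $Z\ge1+\min(c,1)$, and $E>0$.

(4) For an input law $\mu$, put $W_\mu=\sum\mu_aW_a$. By Jensen's inequality, the mutual information is at most the logarithm of the trace of the matrix $(\mu_{a'}\int W_aW_{a'}/W_\mu)$, restricted to the support of $\mu$. This matrix is stochastic and positive, with rank at most $r$. By the Perron–Frobenius theorem its trace is below $r$. The maximum over $\mu$ is attained. ∎

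### A.2 Proof of Theorem 4.1

**Conventions.** The law of $T$ does not depend on $n$. So anything that holds whp for $M=0$ holds whp for every $M$, and we compute with $M=0$.

Fix a branch. Write $\tau_\theta,L_\theta,V_\theta,\phi_\theta$ for products over the coordinates of $\theta$. Norms are in $L^2(Q^n)$ unless marked. Put $Y_l=J_l/\tau_{\theta_l}$. The points $(Y_l,\theta_l)$ form a Poisson process with tail intensity $y^{-d}U^n(\theta)$, and

$$F(x):=\sum_lY_lL_{\theta_l}(x)=Tf_P(x)/Q^n(x).$$

By (2), for each $x$ the terms of this sum form a Poisson process with tail intensity $u^{-d}$. So $F(x)$ has the law of $T$. We use three elementary facts.

- **(P1)** $\Pr(T>u)\le Cu^{-d}$ and $\Pr(T<u)\le\exp(1-u^{-d})$. Both follow from the stable Laplace transform. Whp $n^{-1/2}\le T\le n^{1/2}$, and then $F\le e^{Cn}$.
- **(P2)** Suppose a Poisson sum has terms bounded by $a$ in absolute value and variance at most $a^2$. Then it is within $n^2a$ of its mean, except with probability $2e^{1-n^2}$. This is Chernoff's bound at $1/a$. It permits a union bound over $e^{Cn}$ sums.
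- **(P3)** Consider the functions of norm at most $e^{Cn}$ in the span of a fixed space of dimension $O(m)$ and any $O(m)$ of the $L_\theta$. For every fixed $C'$, they have an $e^{-C'n}$-net of log-cardinality $O(nm)$.

**The proof.** Choose a branch with value $R_0<R$. Put $K=e^{nR_0}$, $y=K^{-1/d}$ and $\Delta=\Delta(K)=e^{n(R_0-b)}$. Whp at most $2K$ points have $Y>y$. Call the other points light.

On an $s$-branch, split the light terms at each $x$ according to whether $YL_\theta(x)>1$. Let $\xi_1$ be the sum of those above one, and $\xi_2$ the centred sum of the rest. Then

$$\mathbb E\|\xi_1\|_1+\mathbb E\|\xi_2\|^2\le\mathbb E\sum_{Y_l\le y}Y_l^s\zeta^n\le C\Delta .$$

On a $\rho$-branch, at most $K$ eigenvalues of $\Sigma^{\otimes n}$ exceed $\sigma_*=(Z^n/K)^{1/\rho}$. Put $\xi_1=0$, and let $\xi_2$ be the projection of the centred light sum onto the remaining eigenvectors. The light sum has covariance at most $y^{2-d}\Sigma^{\otimes n}$, so

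$$\mathbb E\|\xi_2\|^2\le y^{2-d}\sigma_*^{1-\rho}Z^n=\Delta .$$

In both cases (P3) applies to $F-\xi_1-\xi_2$, with $m=K$. Absorb the net error into $\xi_2$. Then whp $F=u+\xi_1+\xi_2$, where $u$ lies in a fixed set of log-cardinality $O(nK)$ and $\|\xi_1\|_1+\|\xi_2\|^2\le n\Delta$. Pointwise,

$$(\sqrt F-\sqrt{u_+})^2\le\min\{|F-u|,(F-u)^2/F\}\le2|\xi_1|+\min\{2|\xi_2|,4\xi_2^2/F\}.$$

By (P1), whp $Q^n\{F<n^{-2/d}\}\le e^{-n^2/2}$. Use $2|\xi_2|$ and Cauchy–Schwarz on that set, and $4\xi_2^2/F$ off it. This gives $\|\sqrt F-\sqrt{u_+}\|^2\le n^C\Delta$. Since $\|\sqrt F\|^2=T\ge n^{-1/2}$, the density $g\propto u_+Q^n$ satisfies $h^2(f_P,g)\le n^C\Delta$.

Finally, mix $g$ with a fraction $e^{-C'n}$ of the normalized $Q^n$, where $C'$ is large. Then $f_P/g\le e^{Cn}$. The standard bound $\mathrm{KL}(f\|g)\le C(1+\log\sup f/g)\,h^2(f,g)$ completes the proof. ∎

### A.3 Proof of Theorem 4.2

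**Step 1: a finite alphabet and a branch.** Put $\bar W=\sum_aG_aW_a$. Partition the sample space into finitely many cells on which the bounded vector $(W_a/\bar W)_a$ is nearly constant. Replacing each observation by its cell does not increase Hellinger distances. For fine partitions, the kernels remain positive and distinct.

The integrals defining $\zeta$ and $\Gamma$ are $\bar W$-averages of continuous functions of that vector. So they converge as the mesh shrinks, uniformly in $s$. Linear relations among the $W_a$ survive, so the new $\Gamma$ lies between $(1\pm o(1))\Gamma$ in the semidefinite order. Hence the new exponent $\tilde E$ tends to $E(b)$.

Put $K=e^{nR}$ with $R<\tilde E$. Every branch of the new kernel has value at least $\tilde E$, and its $\Delta$ decreases at least as fast as $K^{1-1/d}$. Therefore

$$n^{-1}\log\Delta(K)\ge\tilde E-b+(1/d-1)(\tilde E-R).$$

For a fine partition and a small $\varepsilon$, the right side exceeds $E(b)-b+2\varepsilon$. It thus suffices to treat a finite alphabet, under the hypothesis $h^2(f_P,f_{P'})\le e^{-\varepsilon n}\Delta$, where $\Delta=\Delta(K)$ for a branch of our choice.

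Since $R<\log r$, Fact 2.2 and the intermediate value theorem provide a branch in one of three cases.

- **Case I:** an $s$-branch with $R=I(s)$, or $s=1$ with $R\le I(1)$.
- **Case II:** $\rho=1$ with $I(2)\le R\le H(1)$.
- **Case III:** a $\rho$-branch with $R=H(\rho)$.

The event $\mathcal G_n$ is the intersection of all the whp statements about $\Xi$ made below, together with the bounds on $T$ in (P1). Primes refer to $\Xi'$. With $w=T/T'\in[1/n,n]$, the hypothesis gives

$$\|\sqrt F-\sqrt{wF'}\|^2\le ne^{-\varepsilon n}\Delta.\tag{4}$$

**Step 2: targets.** A quantity is *negligible* if it is $O(e^{-n^c})$ for some $c>0$. It is *moderate* if it is $e^{O(\log^3n)}$. Put

$$k=Ke^{-n^{0.9}},\qquad y=k^{-1/d},\qquad y_0=ye^{-n^{0.1}},\qquad \ell=\lceil\log^2n\rceil .$$

Hamming balls of radius $2\ell$ have moderate size. On such balls, $U^n$ and $V_\theta$ vary by moderate factors. A point of $\Xi$ is *near* $\theta$ if its pattern is within distance $2\ell$ of $\theta$, and *far* otherwise. It is *visible* if $Y>y_0$.

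Let $\mathcal U=\{\theta:kU^n(\theta)\le e^{-n^{0.9}/2}\}$. By Fact 2.2, $R$ is at most the entropy of $U$, so $U^n(\mathcal U)\to1$. Call $\theta$ *crowded* if at least two visible points are near it. The following hold whp.

- **(G1)** For every $\theta\in\mathcal U$, the invisible points near $\theta$ have total $Y$ at most $2n^2y_0$.
- **(G2)** Only $o(k)$ patterns in $\mathcal U$ are crowded.
- **(G3)** For every $x$ and $u\ge1$, the terms of $F(x)$ that are at most $u$ have sum at most $4n^2u$.

Here (G1) and (G3) follow from (P2), using dyadic $u\le e^{Cn}$ for the latter. For (G2), the expected number is at most $e^{3n^{0.1}}\sum_{\theta\in\mathcal U}(kU^n(\theta))^2$, a negligible multiple of $k$.

A *target* is a point with $Y\in[y,2y]$ and $\theta\in\mathcal U$ that has no other visible point near it. Let $\mathcal T(\Xi)$ be the set of target patterns. By Mecke's formula and Markov's inequality, whp $|\mathcal T|\sim(1-2^{-d})k$. For a target,

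$$P(\theta)\ge y\tau_\theta/T=G^n(\theta)^{1/d}\,(kU^n(\theta))^{-1/d}/T,$$

which proves statement 1.

Discard the $o(k)$ targets that are crowded for $\Xi'$. By (G1), statement 2 follows once we show this:

> $(\star)$ For all but $o(k)$ targets $(Y,\theta)$, the process $\Xi'$ has a visible point $(Y',\theta)$ with $wY'=(1+o(1))Y$.

**Step 3: Case I.** For a target $(Y,\theta)$, let $A_\theta$ be the set of $x$ such that

$$|\log L_\theta(x)-nI(s)/d|\le n^{0.7}\quad\text{and}\quad F(x)-YL_\theta(x)\le e^{n^{0.8}}.$$

By Hoeffding's inequality, (P1) and Mecke's formula, whp $V_\theta(A_\theta^c)$ is negligible for all but $o(k)$ targets.

On $A_\theta$ we have $YL_\theta\ge e^{n^{0.9}}$. So this one term carries all but a negligible fraction of $F$, and the sets $A_\theta$ are disjoint. Also, on $A_\theta$,

$$YL_\theta\,dQ^n=Y\zeta^nL_\theta^{1-s}\,dV_\theta\ge e^{-o(n)}(\Delta/K)\,dV_\theta .$$

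Put $\Psi=wF'/(YL_\theta)$. Then (4) gives

$$\sum_{\text{targets}}\int_{A_\theta}\Big(\sqrt{F/(YL_\theta)}-\sqrt\Psi\Big)^2dV_\theta\le Ke^{-\varepsilon n+o(n)}.$$

So for all but $o(k)$ targets, $|\Psi-1|$ is negligible outside a set of negligible $V_\theta$-probability. Fix such a target. There is an $x$ whose whole ball of radius $\ell+1$ lies in $A_\theta$ and has $|\Psi-1|$ negligible.

Write $\Psi=\sum_l\Psi_l$ over the points of $\Xi'$. Let $z$ be within distance one of $x$, and let $l_0$ be a far point. We show that $\Psi_{l_0}(z)$ is small.

Choose a set $\mathcal I$ of $\ell$ coordinates at which $\theta'_{l_0}$ differs from $\theta$. Changing $z_i$ to another symbol multiplies $\Psi_l$ by a bounded factor $1+\chi_i(l)$. Ratios of distinct kernels are not constant, so for each $i\in\mathcal I$ we can pick the symbol so that $|\chi_i(l_0)|\ge c$. Then pick $\lambda_i\in[-1,1]$ with $\lambda_i\chi_i(l_0)\ge c'>0$ and $1+\lambda_i\chi_i(l)\ge0$ for all $l$.

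The sum

$$\sum_l\Psi_l(z)\prod_{i\in\mathcal I}\big(1+\lambda_i\chi_i(l)\big)$$

is a linear combination of values of $\Psi$ in the ball. Its coefficients sum to one and have absolute sum at most $3^\ell$. The sum is therefore at most $2$. All its terms are nonnegative, so

$$\Psi_{l_0}(z)\le2(1+c')^{-\ell}\le n^{-4}.$$

Apply (G3) to $\Xi'$ with $u=n^{-4}YL_\theta(z)/w\ge1$. It shows that the far points together contribute at most $4n^{-2}$ to $\Psi(z)$. By (G1), the invisible near points contribute a negligible amount.

Hence there is exactly one visible near point $l$, and $\Psi_l(z)=1+o(1)$ for every $z$ within distance one of $x$. If $\theta'_l\ne\theta$, some single substitution would change $\Psi_l$ by a factor bounded away from one. So $\theta'_l=\theta$, and $(\star)$ follows.

**Step 4: Cases II and III, given a claim.** Let $\Pi$ be the spectral projection of $N^{\otimes n}$ onto the eigenvalues within a factor $e^{n^{0.7}}$ of $e^{-nH(\rho)}$. Put

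$$A=\Pi\,(Z^{-1/2}\Sigma^{(\rho-1)/2})^{\otimes n},\qquad v_\theta=AL_\theta=\Pi\phi_\theta,$$

with $A$ extended by zero on the orthogonal complement of the $L_\theta$.

An eigenvector of $N^{\otimes n}$ with eigenvalue $\lambda$ has eigenvalue $\sigma=(Z^n\lambda)^{1/\rho}$ for $\Sigma^{\otimes n}$. If it is in the range of $\Pi$, then $A$ multiplies it by $\sqrt{\lambda/\sigma}$. Hence, for $\theta\sim U^n$,

$$\mathbb E\,v_\theta\otimes v_\theta\preceq e^{-n^{0.9}/2}k^{-1}\,\mathrm{Id},\qquad \|A\|^2\le e^{o(n)}ky^2/\Delta .\tag{5}$$

By Hoeffding's inequality, $\mathbb E\|\phi_\theta-v_\theta\|^2=\operatorname{tr}[N^{\otimes n}(\mathrm{Id}-\Pi)]$ is negligible. So whp all but $o(k)$ targets are *regular*, meaning that $\|\phi_\vartheta-v_\vartheta\|$ is negligible for every $\vartheta$ within distance $\ell$ of $\theta$.

Put $y_1=(k/n^3)^{-1/d}$. Call a point *heavy* if $Y>y_1$, and *light* otherwise. Let $D$ be the centred sum of $YL_\theta$ over the light points, and put $S=AD$. Whp there are at most $2k/n^3$ heavy points, and $\|S\|^2\le ny_1^{2-d}$.

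**Claim.** There is a deterministic set $\mathcal N$ with $\log|\mathcal N|\le k/n$ such that, under (4), $\|S-wS'+g\|^2/(ky^2)$ is negligible for some $g\in\mathcal N$.

We prove the claim in Steps 5 and 6. Granting it, we may keep only those $g$ with $\|g\|^2\le n^Cky^2$.

Let $B_\theta=\sum_\vartheta v_\vartheta\otimes v_\vartheta$, summed over $\vartheta$ within distance $\ell$ of $\theta$. Then $\|B_\theta\|$ is moderate, and $k\|\mathbb EB_\theta\|$ is negligible by (5).

For a fixed $g$, count the points with $Y\in[y,2y]$ and $\langle g,B_\theta g\rangle>y^2/n^2$. This count is Poisson, with mean a negligible multiple of $k$. It exceeds $k/n$ with probability at most $e^{-2k/n}$. So whp it is at most $k/n$ for all $g\in\mathcal N$ at once.

We also use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite matrices of norm at most one, whose expected sum has norm $\mu$, it states that the sum has norm at least $u\ge\mu$ with probability at most $\dim\cdot(e\mu/u)^u$. Here $\dim\le r^n$. After conditioning on the number of points with $Y\in[y,2y]$ and rescaling, it shows that whp $\|\sum_{\text{targets}}B_\theta\|$ is moderate.

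Apply the first bound to $g$ and the second to $S-wS'+g$. For all but $o(k)$ targets,

$$|\langle S-wS',v_\vartheta\rangle|\le2y/n\quad\text{for all }\vartheta\text{ within distance }\ell\text{ of }\theta.\tag{6}$$

We now evaluate these inner products. Let $\theta\in\mathcal U$ be regular and $\vartheta$ be within distance $\ell$ of it. For every pattern $\theta'$, the number $\langle v_{\theta'},v_\vartheta\rangle=\langle\phi_{\theta'},v_\vartheta\rangle$ differs negligibly from $\langle\phi_{\theta'},\phi_\vartheta\rangle$. By Fact 2.2, the latter is at most $(1-c)^{\operatorname{dist}(\theta',\vartheta)}$ in absolute value.

Each far light point therefore contributes at most $yn^{-5}$ to $\langle S,v_\vartheta\rangle$. By (5), the variance of their sum is a negligible multiple of $y^2$. By (P2), whp their centred sum is at most $yn^{-3}$, simultaneously for all such pairs $(\theta,\vartheta)$. This statement does not refer to the targets, so it also holds for $\Xi'$.

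The invisible near points contribute a negligible multiple of $y$, by (G1). So does the mean of the near part, because $\theta\in\mathcal U$.

Take a regular target $(Y,\theta)$ that satisfies (6). The choice $\vartheta=\theta$ forces $\Xi'$ to have a light visible point $(Y',\theta')$ within distance $\ell$ of $\theta$. It is the only visible near point. Put $\omega=\langle\phi_\theta,\phi_{\theta'}\rangle$. The choices $\vartheta=\theta$ and $\vartheta=\theta'$ give

$$Y-wY'\omega=o(y),\qquad Y\omega-wY'=o(y).$$

Thus $Y(1-\omega^2)=o(y)$, which forces $\theta'=\theta$. This proves $(\star)$.

**Step 5: the claim in Case III.** Call a function $\xi$ *small* if $\|A\|^2\|\xi\|^2/(ky^2)$ is negligible. By (5), it suffices that $\|\xi\|^2\le e^{-cn}\Delta$. Put $t=e^{\varepsilon n/2}$. By (4), the function $n^C\sqrt t\,(\sqrt F-\sqrt{wF'})$ is small.

Split $D=D_++D_0+D_-$ by the eigenvalue $\lambda$ of $N^{\otimes n}$. The part $D_+$ has $\lambda>n^3/k$, the part $D_-$ has $\lambda<e^{-n^{0.7}}/K$, and $D_0$ is the rest. Then $S=AD_0$, and $D_+$ lies in a fixed space of dimension at most $k/n^3$.

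The ratio $\lambda/\sigma$ is nonincreasing in $\lambda$, so $\|A\|^2\sigma\le\lambda$ on the lowest range. Hence

$$\|A\|^2\,\mathbb E\|D_-\|^2\le y_1^{2-d}\operatorname{tr}[N^{\otimes n}(\mathrm{Id}-\Pi)],$$

and whp $D_-$ is small.

The middle range has dimension at most $Ke^{o(n)}$. On it, $\lambda=e^{o(n)}/K$ and $\sigma=e^{o(n)}K^{\gamma-1}\Delta$. Since $\|\phi_\theta\|=1$, the projection of any $L_\theta$ onto this range has squared norm at most $e^{o(n)}K^\gamma\Delta$.

Let $\kappa(x)$ be the sum of squares at $x$ of an orthonormal eigenbasis of the middle range. Each squared term of $D_0(x)$, and also its variance, is at most $e^{o(n)}\Delta\kappa(x)/K$. By (P2), whp $|D_0|\le\beta$ everywhere, for a deterministic function $\beta$ with $\|\beta\|^2\le e^{o(n)}\Delta$. By (P1) and Markov's inequality, whp $n\beta\mathbf 1\{F>t\}$ is small.

Put $u=(F-D_0-D_-)-w(F'-D_0'-D_-')$. It is built from the heavy points, the mean of the light sum, and $D_+,D_+'$. By (P3), there is $\hat u$ in a fixed set of log-cardinality $O(k/n^2)$ with $\hat u-u$ small. Let $\tilde u$ be $\hat u$ clipped to $[-2n\beta,2n\beta]$, and put $X=D_0-wD_0'$.

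Since $|X|\le2n\beta$, clipping does not increase the distance to $-X$. Where $F\le t$ and $F'\le t$,

$$|\tilde u+X|\le|\hat u+X|\le2\sqrt{nt}\,|\sqrt F-\sqrt{wF'}|+|D_-|+w|D'_-|+|\hat u-u|.$$

Elsewhere, $|\tilde u+X|\le4n\beta$. So $\tilde u+X$ is small, and $g=A\tilde u$ proves the claim.

**Step 6: the claim in Case II.** Keep $t$ and the meaning of small. Now $\|A\|^2\le Z^{-n}$. Put $a=y_1\exp(nR/d+n^{0.7})$, so that $1\le a\le e^{o(n)}$.

Write $F=F_0+F_1+F_2$. Here $F_0$ is the heavy sum, $F_1$ collects the light terms that are at most $a$, and $F_2$ collects the light terms above $a$.

At each $x$, the expected number of terms in $F_2$ is at most $a^{-d}\le1$. By Cauchy–Schwarz, $(\mathbb EF_2)^2\le\operatorname{Var}F_2$. Therefore

$$\mathbb E\|F_2\|^2\le2y_1^{2-d}Z^n\Pr_{\theta\sim U^n,\,x\sim V_\theta}\big\{\log L_\theta(x)>nR/d+n^{0.7}\big\},$$

where $V$ belongs to the branch $s=2$. The probability is negligible because $R\ge I(2)$. So $\mathbb EF_2$ is small, and whp $F_2$ is small.

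Put $D_1=F_1-\mathbb EF_1$. Then $D-D_1$ is small. By (G3), both $F_1$ and $|D_1|$ are at most $4n^2a$ everywhere. Also $\mathbb E\|D_1\|^2\le e^{o(n)}\Delta$, and $D_1$ is independent of $F_0\le F$. By (P1), whp $D_1\mathbf 1\{F_0>t\}$ is small.

Put $X=D_1-wD_1'$, so that $|X|\le t$, and put $u=F_0-wF_0'+(1-w)\mathbb EF_1$. On a finite alphabet, the $L^2$ and supremum norms agree up to a factor $e^{Cn}$. So (P3) provides uniform $e^{-C'n}$-approximations $\hat u,\hat F_0,\hat F_0'$ from a fixed set of log-cardinality $O(k/n^2)$.

Let $\tilde u=0$ where $\hat F_0$ and $\hat F_0'$ both exceed $2t$. Elsewhere, let $\tilde u$ be $\hat u$ clipped to $[-t,t]$. On the first region,

$$|\tilde u+X|\le|D_1|\mathbf 1\{F_0>t\}+w|D_1'|\mathbf 1\{F_0'>t\}.$$

On the second region, $u+X$ is the difference of $F-F_2$ and $w(F'-F_2')$, and the smaller of these is at most $3nt$. Truncating both at $5nt$ therefore leaves a difference of at least $\min\{2t,|u+X|\}$. Hence

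$$|\tilde u+X|\le\min\{2t,|u+X|\}+|\hat u-u|\le2\sqrt{5nt}\,|\sqrt F-\sqrt{wF'}|+F_2+wF_2'+|\hat u-u|.$$

Again $\tilde u+X$ is small, and $g=A\tilde u$ proves the claim. ∎

### A.4 Proof of Theorem 5.1

Fix $R'>E^*$, and apply Theorem 4.1 to each type with this $R'$. Let $\mathbf M_t$ be the uniform mixture of the laws $g^{\otimes p_t}$, $g\in\mathcal F_n$, and put $\mathbf M=\prod_t\mathbf M_t$. Let $\mathbf f_P$ be the law of all the data given $P$. On an event $\mathcal A_n$ that depends only on $\Xi$ and holds whp,

$$\mathrm{KL}(\mathbf f_P\|\mathbf M)\le e^{nR'+o(n)}.\tag{7}$$

(a) Take a type $t$ attaining $E^*$ and a rate $R_1\in(R,E^*)$. Apply Theorem 4.2 at rate $R_1$, and put $R'=E^*+\varepsilon/2$. Let $\hat f$ be the average of the $p_t$ successive predictive densities of $\mathbf M_t$. By the chain rule and convexity, on $\mathcal A_n$,

$$\mathbb E[h^2(f_P,\hat f)\mid\Xi]\le e^{nR'+o(n)}/p_t .$$

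A posterior draw $\Xi'$ has the same joint law with the data as $\Xi$ has. So whp both lie in $\mathcal G_n$. By Markov's inequality and the triangle inequality, whp

$$h^2(f_P,f_{P'})\le e^{n(R'-b_t)+o(n)}.\tag{8}$$

Output $\mathcal T(\Xi')$ with the weights $P'(\theta)$, and apply Theorem 4.2 with the roles of $\Xi$ and $\Xi'$ exchanged.

(b) We may take $M=0$. On $\{T\ge n^{-1/2}\}$, a prominent pattern has $T_\theta\ge\sqrt n$, by (3). So for a fixed list of $m$ patterns and large $n$,

$$\Pr\{T\ge n^{-1/2},\ \text{at least }\delta m\text{ are prominent}\}\le2^m(Cn^{-d/2})^{\delta m}\le e^{-m}.\tag{9}$$

Take $R'\in(E^*,R)$ and condition on $\mathcal A_n$. Consider the event that the procedure succeeds and $T\ge n^{-1/2}$. If the data were drawn from $\mathbf M$ independently of $\Xi$, then by (9) this event would have probability at most $2\exp(-e^{nR})$. By (7) and the data processing inequality, its true probability is at most

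$$\frac{e^{nR'+o(n)}+\log2}{e^{nR}-\log2}\to0 .\qquad∎$$

### A.5 Proof of Theorem 5.2

Take $b,R,\varepsilon$ as in Theorem 4.2, and put $\delta_n=e^{n(E(b)-b+\varepsilon)}/4$. For $M=0$, uniformly over densities $g$,

$$\Pr\{\Xi\in\mathcal G_n,\ h^2(f_P,g)\le\delta_n\}\le\exp(-e^{nR+o(n)}).\tag{10}$$

Indeed, if the event is nonempty, fix one member $\Xi_g$. By Theorem 4.2, for every member at least half of the fixed list $\mathcal T(\Xi_g)$ is prominent. Now apply (9).

(a) The upper bound is (8), which holds for every $R'>E(b)$.

For the lower bound, Fact 2.2 shows that $E$ is strictly increasing until it reaches $\log r$. So we can choose $E(b)<R'<R<E(b+\eta)$. Apply (10) at $b+\eta$, where $\delta_n\ge e^{n(E(b)-b-\eta)}$ for large $n$. Then repeat the last paragraph of A.4, with (10) in place of (9). This also covers $f_{P'}$, which is a randomized estimator.

(b) Assume $R>0$ and put $k=\lceil e^{nR}\rceil$. Apply (10) to the best type $t$, at a rate in $(R,E^*)$. Let $\mathbf m$ be the marginal density of the data under the model.

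Under a Dirichlet process of mass $M'$, the weight left after $k$ sticks exceeds $e^{-Cn}$ with probability $\Pr\{\mathrm{Poisson}(M'Cn)\ge k\}\le e^{-3k}$. Write its marginal density as $\mathbf m_0+\mathbf m_1$, where $\mathbf m_1$ comes from this event. By Markov's inequality, whp $\mathbf m_1/\mathbf m\le e^{-2k}$.

Off that event, round the first $k$ weights up to multiples of $e^{-Cn}$, and add $e^{-Cn}$ at every pattern. For large $C$, this dominates the random measure by one of $e^{O(nk)}$ fixed measures, each of mass at most $1+1/p$, where $p$ is the total number of columns.

By (10) and a union bound, whp $f_P$ has squared Hellinger distance above $\delta_n$ from all the corresponding normalized mixtures. For such $P$,

$$\mathbb E\big[(\mathbf m_0/\mathbf f_P)^{1/2}\mid P\big]\le\exp\big(O(nk)-p_t\delta_n/2\big),\qquad p_t\delta_n=e^{n(E^*+\varepsilon)+o(n)} .$$

Use (7) with $R'=E^*+\varepsilon/4$. By Markov's inequality, whp $\log(\mathbf f_P/\mathbf M)\le e^{n(E^*+\varepsilon/2)}$ and $\mathbf M/\mathbf m\le n$. Multiplying the three ratios gives $\mathbf m_0/\mathbf m\le e^{-2k}$ whp. Hence $\log\mathrm{BF}\ge2k-\log2\ge e^{nR}$. ∎

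## References

- Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
- Chachamovitz, Y. and Weinberger, N. (2026). Error exponent bounds for optimal short-read clustering. arXiv:2606.21218.
- De, A., Saks, M. and Tang, S. (2016). Noisy population recovery in polynomial time. *FOCS*.
- Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11.
- Guha, S. and Baladandayuthapani, V. (2016). A nonparametric Bayesian technique for high-dimensional regression. arXiv:1604.03615.
- Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
- Jha, C. (2018). A nonparametric Bayesian method for clustering of high-dimensional mixed dataset. arXiv:1808.04045.
- Johndrow, J. E., Lum, K. and Dunson, D. B. (2017). Theoretical limits of record linkage and microclustering. arXiv:1703.04955.
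- Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.
- Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.
- Romanov, E., Bendory, T. and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models. *COLT*.
- Schumacher, B. (1995). Quantum coding. *Phys. Rev. A* 51.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wolfowitz, J. (1978). *Coding Theorems of Information Theory*, 3rd ed. Springer.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
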